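# Projecting Onto a Submodular Norm Ball Takes $\Theta(n)$ Proximal Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the ordered weighted $\ell_1$ (OWL) norm, exact projection onto the ball is known to cost no more than the proximal map. We ask how many proximal evaluations an exact projection costs for the wider class of submodular norms on $\mathbf R^n$, and show that the answer is $\Theta(n)$. A root-finding method reaches the exact projection after $O(n)$ evaluations, whatever the norm, the point and the radius. Conversely, every randomized algorithm that accesses the norm through its values and its proximal map needs $\Omega(n)$ evaluations. We also give an algorithm with $O(n\log^2 n)$ evaluations for a larger class of regularizers, which includes total variation on any weighted graph.

## 1 Introduction

A structured regression problem can be posed with a penalty $\lambda f(x)$ or with a constraint:
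$$\operatorname*{minimize}_{x\in\mathbf R^n}\ \tfrac12\|Ax-b\|^2\qquad\text{subject to: } f(x)\le\varepsilon .$$
Splitting methods for the two forms rely on different subroutines:
$$\operatorname{prox}_{\lambda f}(z):=\operatorname*{arg\,min}_x\ \lambda f(x)+\tfrac12\|x-z\|^2,\qquad P_{\{f\le\varepsilon\}}(z):=\operatorname*{arg\,min}_{f(x)\le\varepsilon}\ \|x-z\|.$$
Exact proximal algorithms are available for many regularizers [1, 4, 14]. Exact projections have mostly been found one norm at a time.

Davis [5] observed that the projection can be much harder than the proximal map, and that root finding in $\lambda$ need not terminate. He removed both difficulties for the OWL norm with an exact $O(n\log n)$ algorithm. His observations raise two general questions. Can a proximal routine be turned into an exact projection, using a number of calls that depends only on the dimension? If so, how many calls are needed?

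**Related work.** Root finding [19, 21] and first-order methods [8] give approximate projections. Li and Li [13] proved finite termination of a semismooth Newton method for the OWL ball. Megiddo's parametric search [15] is exact, but it must simulate a suitable algorithm for the penalized problem, and its cost depends on that algorithm. Nagano [16] applied it to line search in submodular polyhedra, which corresponds to the limit $\varepsilon\to0$. For line search, the discrete Newton method needs $O(n^2)$ submodular minimizations [9], and Gupta and Zhu [10] give a weakly polynomial improvement. We know of no earlier near-linear bound on the number of proximal calls needed for projection, and of no lower bound for submodular norms.

**Contributions.**

1. For every submodular norm, $O(n)$ calls give the exact projection (Theorem 3.1). This covers the OWL and overlapping group $\ell_\infty$ norms.
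2. For every convex function that is linear once the signs and the order of the magnitudes are fixed, $O(n\log^2n)$ calls suffice (Theorem 4.1). This adds total variation, the fused LASSO, and all convex Lovász extensions.
3. Submodular norms require $\Omega(n)$ calls. With polynomially many parallel calls per round, they require $\Omega(n/\log n)$ rounds (Theorem 5.1).

Several ingredients are borrowed. Algorithm 1 combines the multiplier estimate of [5] with Tardos's principle of fixing what is large [18]. Algorithm 2 combines parametric search, inscribed ellipsoids [17], and dimension reduction in the spirit of Jiang [11]. We make no claim about its specialization to a known $\lambda$; see [7] for recent work on submodular minimization. The lower bound adapts the nested functions of Chakrabarty, Graur, Jiang and Sidford [3]. One proximal call minimizes their functions, so we must also hide the multiplier, one digit per level.

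**Organization.** Section 2 reduces projection to a scalar equation. Sections 3 and 4 present the algorithms, and Section 5 the lower bound. Three proofs are deferred to the appendix.

## 2 Basic Properties and Definitions

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. The indicator vector of $S$ is $1_S$, and $\operatorname{sign}(0)=1$.

**Definition 2.1 (Submodular Norms [1]).** Let $F:2^{[n]}\to\mathbf R$ be nondecreasing and submodular, with $F(\emptyset)=0$ and $F(\{i\})>0$ for all $i$. Its norm is
$$\Omega_F(x):=\int_0^\infty F(\{i:|x_i|>\theta\})\,d\theta .$$

The OWL norm is the case $F(S)=w_1+\dots+w_{|S|}$.

**Definition 2.2 (Ordered Functions).** A convex function $f:\mathbf R^n\to\mathbf R$ is *ordered* if it is linear on every image of the cone $\{x_1\ge\dots\ge x_n\ge0\}$ under a signed permutation.

Submodular norms and convex Lovász extensions are ordered, as are sums of ordered functions. We call the $n^2$ vectors $e_i$ and $e_i\pm e_j$ ($i<j$) *walls*. Two points lie in the same *cell* if their inner products with each wall are both positive, both negative, or both zero. An ordered function is linear on the closure of each cell.

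A *call* returns either $\operatorname{prox}_{\lambda f}(y)$ or $f(y)$, for any chosen $y$ and $\lambda>0$. Other work is counted in real arithmetic operations, comparisons and square roots.

### 2.1 Reduction to a Scalar Equation

Fix an ordered $f$, a radius $\varepsilon>0$, and a point $z$ with $f(z)>\varepsilon$. Put $x(0)=z$, and for $\lambda>0$ let
$$x(\lambda):=\operatorname{prox}_{\lambda f}(z),\qquad s(\lambda):=\frac{z-x(\lambda)}\lambda\in\partial f(x(\lambda)),\qquad\varphi(\lambda):=f(x(\lambda)).$$

**Lemma 2.1 (Cells).**

1. If $s\in\partial f(x)$, then $\langle s,y\rangle\le f(y)$ for all $y$. Equality holds, and hence $s\in\partial f(y)$, when $y$ lies in the closure of the cell of $x$.
2. Suppose that $x(\lambda)$ lies in a cell with linear span $U$, and that $f=\langle w,\cdot\rangle$ on this cell, with $w\in U$. Then $w=P_Us(\lambda)$ and $x(\lambda)=P_Uz-\lambda w$.

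*Proof.* By positive homogeneity, $f-\langle s,\cdot\rangle$ is nonnegative and vanishes at $x$. It is linear on the closed cell, which contains $x$ in its relative interior, so it vanishes on that cell. For Part 2, apply $P_U$ to $x(\lambda)=z-\lambda s(\lambda)$. ∎

Thus the continuous path $x(\lambda)$ is piecewise affine. On each piece,
$$\varphi'=-\|w\|^2,\qquad \big(\tfrac12\|x(\lambda)\|^2\big)'=-\varphi .\tag{2.1}$$
In particular, $\varphi$ is nonincreasing, and it decreases strictly while it is positive. Comparison with $x=0$ gives $\lambda\varphi(\lambda)\le\|z\|^2/2$. Hence there is a unique $\lambda^*\in(0,\|z\|^2/\varepsilon)$ with $\varphi(\lambda^*)=\varepsilon$. The projection is $x^*:=x(\lambda^*)$, and we put $s^*:=s(\lambda^*)$.

To *test* $\lambda$ is to compute $x(\lambda)$ and $\varphi(\lambda)=\langle s(\lambda),x(\lambda)\rangle$. A test costs one call and compares $\lambda$ with $\lambda^*$. Both algorithms stop at once if a test finds equality.

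### 2.2 Level Sets and Partitions

**Lemma 2.2 (Level Sets; see [1, 4]).** Let $y\ge0$, $x=\operatorname{prox}_{\lambda\Omega_F}(y)$ and $s=(y-x)/\lambda$. Then $x,s\ge0$, and $s(S)\le F(S)$ for all $S$. For $\theta\ge0$, the set $S_\theta=\{i:x_i>\theta\}$ satisfies $s(S_\theta)=F(S_\theta)$. It is the smallest minimizer of $\lambda F(S)-y(S)+\theta|S|$.

*Proof.* Clipping to $[0,y]$ does not increase $\Omega_F$, so $0\le x\le y$. The claims about $s(S)$ follow from Lemma 2.1 applied to $1_S$. They give
$$\lambda F(S)-y(S)+\theta|S|\ge\sum_{i\in S}(\theta-x_i),$$
with equality at $S_\theta$. This set is the smallest minimizer of the right side. ∎

As in [5], $y_{\mathcal G}$ denotes the vector obtained by averaging $y$ over each group of a partition $\mathcal G$. The map $y\mapsto y_{\mathcal G}$ is an orthogonal projection.

## 3 The Algorithm for Submodular Norms

Let $f=\Omega_F$. After changing signs we may assume $z\ge0$. The vector $w$ of Lemma 2.1 averages $s(\lambda)$ over the groups of equal positive coordinates and is zero elsewhere. So $w\ge0$, and every $x_i(\lambda)$ is nonincreasing.

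We maintain a bracket $J=[\lambda^-,\lambda^+]\ni\lambda^*$ with tested endpoints, and update it after every test. The first step uses the method of Eisner and Severance [6].

**Proposition 3.1 (Fixing the Support).** With $O(n)$ calls we can find a bracket $J$ and a nonempty set $T$ such that, for all positive $\lambda\in J$, the vector $x(\lambda)$ vanishes outside $T$ and $s(\lambda)(T)=F(T)$.

*Proof.* Let $\ell_S(\lambda)=\lambda F(S)-z(S)$. By Lemma 2.2, the concave function $m=\min_S\ell_S$ equals $-\|x(\lambda)\|_1$, and the minimum is attained at $\operatorname{supp}x(\lambda)$.

Start with $J=[0,\|z\|^2/\varepsilon]$. Let $T^-\supseteq T^+$ be the supports at the endpoints. Their lines are known from the tests, except that $\ell_{\operatorname{supp}z}$ needs one value call. If either line meets $m$ at both endpoints, it equals $m$ on $J$, and we take its set as $T$.

Otherwise the two lines cross inside $J$, and we test the crossing point. If both meet $m$ there, the previous case applies next. If not, the new support lies strictly between $T^+$ and $T^-$. This can happen at most $n$ times.

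Finally, for $\lambda\in J$ we have $-\|x(\lambda)\|_1=\lambda F(T)-z(T)\ge-x(\lambda)(T)$. Equality must hold, which gives both conclusions. The set $T$ is nonempty because $x^*\ne0$. ∎

Discard the coordinates outside $T$, let $n=|T|$, and rescale $F,\lambda,\varepsilon$ so that $F(T)=1$. Monotonicity gives
$$\|x(\lambda)-x(\lambda')\|_1=|\lambda-\lambda'|\qquad(\lambda,\lambda'\in J).\tag{3.1}$$

We *certify* a nonempty proper subset $S$ when
$$\min_{i\in S}x_i(\lambda^+)-\max_{i\notin S}x_i(\lambda^+)>|J|.$$
By (3.1), it is then a level set throughout $J$. The certified sets therefore form a chain, which cuts $[n]$ into a partition $\mathcal G$. By Lemma 2.2, $\bar s:=s(\lambda)_{\mathcal G}$ is constant on $J$. Define
$$\xi(\lambda):=x(\lambda)-x(\lambda)_{\mathcal G},\qquad\lambda_0:=\frac{\langle z,\bar s\rangle-\varepsilon}{\|\bar s\|^2},$$
and let $\hat\lambda$ be the point of $J$ nearest to $\lambda_0$.

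The next proposition shows that one test at $\hat\lambda$ measures the structure still missing from $\mathcal G$, however small it is.

**Proposition 3.2 (The Residual Scale).** With $\xi^*=\xi(\lambda^*)$,
$$|\hat\lambda-\lambda^*|\le n\,|\langle s^*,\xi^*\rangle|,\qquad\|\xi^*\|\le\|\xi(\hat\lambda)\|\le\|\xi^*\|+|\hat\lambda-\lambda^*|.$$

*Proof.* Since $x(\lambda)_{\mathcal G}=z_{\mathcal G}-\lambda\bar s$, we have
$$\varepsilon=\langle s^*,x^*\rangle=\langle z,\bar s\rangle-\lambda^*\|\bar s\|^2+\langle s^*,\xi^*\rangle .$$
Thus $\lambda^*-\lambda_0=\langle s^*,\xi^*\rangle/\|\bar s\|^2$. The entries of $\bar s$ sum to 1, so $\|\bar s\|^2\ge1/n$. This proves the first bound.

By (2.1), $\lambda^*$ minimizes $\|x(\lambda)\|^2+2\lambda\varepsilon$. On $J$, this function equals
$$\text{constant}+\|\bar s\|^2(\lambda-\lambda_0)^2+\|\xi(\lambda)\|^2 .$$
The middle term is smallest at $\hat\lambda$, so $\|\xi^*\|\le\|\xi(\hat\lambda)\|$. The last bound follows from (3.1). ∎

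**Algorithm 1 (Projection for submodular norms).**

**Initialize:** apply Proposition 3.1 and rescale.

**Repeat:**

1. Computation:
   - (a) Certify all sets that qualify, and update $\mathcal G$, $\bar s$ and $\hat\lambda$.
   - (b) Record $\Delta\leftarrow|J|$, test $\hat\lambda$, and set $\delta\leftarrow\min\{\|\xi(\hat\lambda)\|,\Delta/2\}$.
2. Tests:
   - (a) Test the points at distance $\delta,2\delta,4\delta,\dots$ from $\hat\lambda$ in the direction of $\lambda^*$, until $\lambda^*$ or the end of $J$ is passed.
   - (b) Bisect until $|J|\le\delta$.

**Output:** the first tested $x(\lambda)$ with $\varphi(\lambda)=\varepsilon$.

If $\xi(\hat\lambda)=0$, then $\hat\lambda=\lambda^*$ by Proposition 3.2. So $\delta>0$ in Step 2, and a loop makes $O(\log(2+|\hat\lambda-\lambda^*|/\delta))$ calls.

**Theorem 3.1 (Complexity of Algorithm 1).** For every submodular norm, Algorithm 1 returns the exact projection after $O(n)$ calls. It uses $O(n\log n)$ other operations per call.

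*Proof.* The other work is dominated by sorting. To count calls, order the coordinates so that $x^*$ is nonincreasing, and let $\gamma_k=x^*_k-x^*_{k+1}$. After Step 1(a), call a position $k$ *open* if $\gamma_k>0$ and $[k]$ is not certified. Let $d_k$ be the distance from $k$ to the nearest of $0$, $n$ and the certified positions. Let
$$M_k:=1+n\max\{s^*(I)/|I| : I\subseteq[n]\text{ is an interval containing }k\text{ or }k+1\}.$$

*Bounds for one loop.* We have $\xi^*=\sum_{k\text{ open}}\gamma_kv_k$, where $v_k=1_{[k]}-(1_{[k]})_{\mathcal G}$. If $k$ splits its group into intervals $I$ and $I'$, then
$$\|v_k\|^2=\frac{|I||I'|}{|I|+|I'|}\le d_k,\qquad\langle s^*,v_k\rangle=\|v_k\|^2\Big(\frac{s^*(I)}{|I|}-\frac{s^*(I')}{|I'|}\Big).$$
Since $s^*\ge0$, Proposition 3.2 gives
$$\max\{|\hat\lambda-\lambda^*|,\delta\}\le E:=\sum_{k\text{ open}}\gamma_kd_kM_k.\tag{3.2}$$
In particular, the algorithm stops when no position is open.

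For open $k$, the coordinates $k$ and $k+1$ lie in one group, so $\|\xi^*\|\ge\gamma_k/2$. Also $\Delta\ge\gamma_k/2$, since otherwise $[k]$ would be certified, by (3.1). Hence
$$\delta\ge\gamma_k/4\quad\text{for every open }k.\tag{3.3}$$

*Epochs.* At the start of an epoch, list the open positions $k_1,k_2,\dots$ by decreasing gap. Since $\sum_j1/(2j^2)<1$, some $k=k_j$ satisfies $E\le2j^2\gamma_kd_kM_k$. The epoch lasts until $k_1,\dots,k_j$ are all certified or the algorithm stops. Below, $E$ and $d_k$ denote their values at the start of the epoch.

Let $\delta_1,\delta_2,\dots$ be the values of $\delta$ during the epoch. By (3.2) and (3.3),
$$\delta_1\le E,\qquad\delta_{i+1}\le\delta_i/2,\qquad\delta_i\ge\gamma_k/4 .$$
The first loop makes $O(\log(2E/\delta_1))$ calls. Loop $i+1$ starts with $|J|\le\delta_i$, so it makes $O(\log(\delta_i/\delta_{i+1}))$ calls. The sum telescopes to
$$O(1+\log j+\log d_k+\log M_k).$$

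*Summing over epochs.* Different epochs use disjoint sets $\{k_1,\dots,k_j\}$, so the terms $1+\log j$ sum to $O(n)$.

A chosen position with $d_k\ge D$ lies at distance at least $D$ from $0$ and from every earlier chosen position. So there are at most $n/D$ such positions, and $\sum\log d_k=O(n)$.

Finally, consider the intervals with $n\,s^*(I)/|I|>D$. A minimal subfamily with the same union covers each point at most twice, so the union has at most $2n/D$ points. Hence at most $4n/D$ positions have $M_k>1+D$, and $\sum\log M_k=O(n)$. ∎

## 4 The Algorithm for Ordered Functions

Section 3 used $s\ge0$ to bound the slope of $\varphi$ from below. For total variation there is no such bound. We search instead for a discrete description of $x^*$.

For nonzero $b\in\{0,\pm1\}^n$ with $k$ nonzero entries, put $h(b)=n+(n-1)+\dots+(n-k+1)$. The *slack* of $b$ at $u$ is $h(b)-\langle b,u\rangle$, and $b$ is *tight* at $u$ if its slack is zero. Let $\Pi$ be the set of points at which all slacks are nonnegative. This is the dual unit ball of the OWL norm with weights $(n,\dots,1)$.

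Let $b_k(u)$ be the signed indicator of the $k$ largest magnitudes of $u$, with ties broken arbitrarily. It has the least slack among the vectors with $k$ nonzero entries. The *signed level sets* of $x^*$ are the nonzero vectors $\operatorname{sign}(x^*)\odot1_{\{|x^*|>\theta\}}$ with $\theta\ge0$.

Define the *signed rank vector* $\pi$ as follows. Assign $n,n-1,\dots,1$ to the coordinates in order of decreasing $|x^*_i|$, and average over ties. Then attach the signs of $x^*$, and put $\pi_i=0$ wherever $x_i^*=0$. The vector $\pi$ lies in $\frac12\mathbf Z^n$ and in the cell of $x^*$.

**Proposition 4.1 (Signed Ranks).**

1. If $u\in\Pi$ and $b_k(u)$ is tight, then every other $b$ with $k$ nonzero entries has slack at least 1.
2. We have $\pi\in\Pi$. The vectors tight at $\pi$ are exactly the signed level sets of $x^*$.
3. If $u\in\Pi$ and $g\in\partial f(u)$, then $\langle\lambda^*g-z,u-\pi\rangle\ge0$. If equality holds, every signed level set of $x^*$ is tight at $u$.

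*Proof.* In Part 1, the constraints for $k-1$ and $k+1$ show that the $k$-th largest magnitude is at least $n-k+1$, and that the next one, if any, is at most $n-k$. So changing the support or a sign of $b_k(u)$ loses at least 1.

For Part 2, averaging strictly decreasing weights over a group preserves their total and strictly lowers their proper partial sums. Coordinates with $x_i^*=0$ contribute nothing.

For Part 3, substitute $z=x^*+\lambda^*s^*$ to get
$$\langle\lambda^*g-z,u-\pi\rangle=\lambda^*\langle g-s^*,u-\pi\rangle+\langle x^*,\pi-u\rangle .$$
The first term is nonnegative, because $s^*\in\partial f(\pi)$ and $\partial f$ is monotone. The vector $x^*$ is a positive combination of its signed level sets. The second term is the same combination of their slacks at $u$. ∎

**Lemma 4.1 (Subgradients and Recovery).** After $2n$ initial calls, one call gives a subgradient at any point $u$. If the signed level sets of $x^*$ are known, one further call gives $x^*$.

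*Proof.* Every subgradient has $\ell_\infty$ norm at most $R=\max_if(\pm e_i)$. Choose $t>0$ so that $2tR$ is smaller than every nonzero $|\langle a,u\rangle|$, where $a$ ranges over the walls. Then $u$ lies in the closure of the cell of $x=\operatorname{prox}_{tf}(u)$. By Lemma 2.1, $(u-x)/t\in\partial f(u)$.

The signed level sets span the same space $U$ as the cell of $x^*$, and their sum lies in that cell. Take a subgradient $g$ at their sum and put $w=P_Ug$. Lemma 2.1 and $\langle w,x^*\rangle=\varepsilon$ give $\lambda^*=(\langle w,z\rangle-\varepsilon)/\|w\|^2$ and $x^*=P_Uz-\lambda^*w$. ∎

Part 3 of Proposition 4.1 is a cutting plane for $\pi$, but its normal depends on the unknown $\lambda^*$. We will choose $u$ so that the same inequality holds on a whole ball around $u$. Then $O(\log n)$ tests determine the normal accurately enough.

The *size* $|\mathcal E|$ of an ellipsoid is the product of its semiaxes. For a polytope $K$, let $\mu(K)$ be the largest size of an ellipsoid in $K$ with the same dimension as $K$. A point has size 1.

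**Lemma 4.2 (Inscribed Ellipsoids; cf. [17]).** Let $K$ have dimension $r\ge1$.

1. If $\mathcal E,\mathcal E'\subseteq K$ are $r$-dimensional and the center of $\mathcal E$ is not in $\mathcal E'$, then $|\mathcal E||\mathcal E'|\le\frac89\mu(K)^2$.
2. If $K$ contains an $(r-1)$-dimensional ellipsoid $\mathcal E'$ and a point at distance $t$ from its affine hull, then $\mu(K)\ge t|\mathcal E'|/(5.5r)$.
3. If $\mathcal E\subseteq K$ is $r$-dimensional, with center $c$ and size at least $0.99\mu(K)$, then $K\subseteq c+6r(\mathcal E-c)$.

*Proof.* See Appendix A. ∎

**Lemma 4.3 (Avoiding Walls; cf. Bang [2]).** Suppose we are given $\alpha>0$ and at most $n^2$ affine functions $\ell_i$ with unit gradients. In polynomial time we can find $v$ with $\|v\|\le\alpha$ and $|\ell_i(v)|\ge\alpha/(2n^2)$ for all $i$.

*Proof.* See Appendix B. ∎

We also use the following result of [12]. For a polytope given by rational inequalities, an inscribed ellipsoid with at least $0.99$ times the maximum volume can be computed in polynomial time.

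Set
$$\alpha=\frac1{100n},\qquad\eta=\frac1{4800n^4},\qquad\rho=\frac\eta{4n},\qquad N=\frac{5n^2}\rho .$$
The algorithm maintains an affine subspace $L$ and a polytope $K\subseteq L$. Given an ellipsoid $\mathcal E=\{c+Qv:\|v\|\le1\}$ spanning $L$, call $a\in\{0,\pm1\}^n$ *thin* if $0<\|Q^Ta\|<1/(24n)$. To *slice* along $a$ is to intersect $L$ and $K$ with $\{y:\langle a,y\rangle=\beta\}$, where $\beta\in\frac12\mathbf Z$ is nearest to $\langle a,c\rangle$.

**Algorithm 2 (Projection for ordered functions).**

**Initialize:** $L\leftarrow\mathbf R^n$ and $K\leftarrow[-2n,2n]^n$.

**Repeat:**

1. If $L$ is a single point $u$, exit. Otherwise compute $\mathcal E\subseteq K$ with $|\mathcal E|\ge0.99\mu(K)$.
2. If a wall is thin, slice along it and go to Step 1. Otherwise find $u\in c+\alpha(\mathcal E-c)$ with $|\langle a,u\rangle|\ge\eta$ for every wall $a$ that is nonconstant on $L$.
3. Suppose that some $b=b_k(u)$ is nonconstant on $L$ and has slack below $\eta$.
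   - (a) If $b$ is thin, slice along it.
   - (b) Otherwise add the cut $\langle b,y\rangle\le h(b)+n\rho$ to $K$.

   In either case, go to Step 1.
4. Compute $g\in\partial f(u)$. Let $d=P(\lambda^*g-z)$, where $P$ projects onto $L-L$. Use tests to decide whether $d=0$.
   - (a) If $d=0$, exit.
   - (b) Otherwise use tests to find $p\in\mathbf Z^n$ with $\big\|p-Nd/\|d\|_\infty\big\|_\infty\le1$. Add the cut $\langle p,y\rangle\le\lceil\langle p,u\rangle\rceil-1$ to $K$.

**Output:** $x^*$, recovered by Lemma 4.1 from those $b_k(u)$ that are tight at $u$.

**Theorem 4.1 (Complexity of Algorithm 2).** For every ordered function, Algorithm 2 returns the exact projection with $O(n\log^2n)$ calls and $n^{O(1)}$ other operations.

*Proof.* *Implementation.* For Step 2, apply Lemma 4.3 to the functions $\langle a,c+Qv\rangle/\|Q^Ta\|$, and note that $\alpha/(2n^2\cdot24n)=\eta$.

For Step 4, put $d(\lambda)=P(\lambda g-z)$ and consider the affine functions
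$$Nd_i(\lambda)-l\,d_j(\lambda),\qquad i,j\in[n],\quad l\in\{-N,\dots,N\}.$$
They have polynomially many isolated positive roots. Binary search among these roots determines all their signs at $\lambda^*$ in $O(\log n)$ tests. The signs reveal whether $d=0$. If not, they identify a coordinate of largest magnitude, its sign, and a suitable $p$.

*Invariant.* We show that
$$\pi\in L,\qquad\{y\in L:\|y-\pi\|\le\rho\}\subseteq K.\tag{4.1}$$
If $a$ is thin, Part 3 of Lemma 4.2 gives $|\langle a,\pi-c\rangle|<1/4$. Since $\langle a,\pi\rangle\in\frac12\mathbf Z$, slicing preserves (4.1). So does the cut in Step 3(b), because $\pi\in\Pi$.

At Step 4, each $b_k(u)$ either has slack at least $\eta$ or is constant on $L$. In the latter case its slack equals its slack at $\pi$, which is 0 or at least $1/2$. Hence $u\in\Pi$. By Part 1 of Proposition 4.1, every $b$ either is tight on all of $L$ or has slack at least $\eta$ at $u$.

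It follows that every $u'\in L$ with $\|u'-u\|\le2\rho$ lies in $\Pi$. By Step 2, it also lies in the cell of $u$, so $g\in\partial f(u')$. Part 3 of Proposition 4.1, applied to all such $u'$, gives
$$\langle d,u-\pi\rangle\ge2\rho\|d\| .$$
If $d\ne0$, every $y$ in the ball (4.1) therefore satisfies
$$\langle p,u-y\rangle\ge N\rho-\|u-y\|_1\ge5n^2-4n^2\ge1 .$$
So the cut in Step 4(b) preserves (4.1).

*Correctness.* At an exit in Step 1, $u=\pi$. At an exit in Step 4(a), equality holds in Part 3 of Proposition 4.1, so every signed level set is tight at $u$. Conversely, a vector tight at $u$ is tight on $L$, and hence at $\pi$. In both cases the output uses exactly the signed level sets.

*Number of loops.* Every cut removes a point $c'\in c+2\alpha(\mathcal E-c)$. In Step 4(b), take $c'=u$. In Step 3(b), take $c'=u+\alpha QQ^Tb/\|Q^Tb\|$; this point is removed because $\alpha/(24n)\ge\eta+n\rho$.

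The ellipsoid $c'+(1-2\alpha)(\mathcal E-c)$ lies in $K$ and has size at least $0.98\cdot0.99\,\mu(K)$. By Part 1 of Lemma 4.2, a cut multiplies $\mu(K)$ by at most $0.92$. By Part 2 and (4.1), a slice multiplies it by at most $6n/\rho$. There are at most $n$ slices, so after $C$ cuts
$$\rho^n\le\mu(K)\le(2n)^n(6n/\rho)^n\,0.92^C .$$
Hence $C=O(n\log n)$, and each loop makes $O(\log n)$ calls. All constraints have coefficients of $O(\log n)$ bits, so Step 1 takes polynomial time. ∎

For graph total variation, a proximal call is one parametric maximum-flow computation [4]. Thus $O(n\log^2n)$ such computations give the exact projection for arbitrary real data and nonnegative edge weights.

The search uses $\lambda^*$ only through comparisons, so it also applies to other monotone rules for choosing $\lambda$. One example is the noise-level equation $\|x(\lambda)-z\|=\sigma$ of [20], when it has a positive solution. Once the cell is known, that equation is quadratic in $\lambda$.

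## 5 The Lower Bound

Let $n=2k$, and split $[n]$ into the pairs $A_j=\{2j-1,2j\}$. Put $W_j=A_{j+1}\cup\dots\cup A_k$. The following data are public:
$$z=(2,1,2,1,\dots,2,1),\qquad q=\frac1{20n},\qquad\varepsilon=\frac{q^n}{48}.$$

The norm depends on a hidden string $\sigma\in\{\pm1\}^k$. Let $R_j=\{2j-1\}$ if $\sigma_j=1$, and $R_j=\{2j\}$ otherwise. Put
$$S^*=R_1\cup\dots\cup R_k,\qquad t_j=1+\sum_{i\le j}\sigma_iq^{2i-1}.$$
A set *passes level $j$* if it agrees with $S^*$ on $A_1\cup\dots\cup A_j$.

Define $F_\sigma(\emptyset)=0$ and $F_\sigma(S^*)=t_kz(S^*)$. For any other $S$, let $j$ be the first level that $S$ fails, and put
$$F_\sigma(S)=t_j\,z(S)+q^{2j}\cdot\begin{cases}1+|S\cap W_j|&\text{if }S\cap A_j=\emptyset,\\1+|W_j\setminus S|&\text{if }S\supseteq A_j,\\2n&\text{if }S\cap A_j=A_j\setminus R_j.\end{cases}\tag{5.1}$$
This value depends only on $\sigma_1,\dots,\sigma_j$.

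**Proposition 5.1 (The Hard Norms).**

1. The function $F_\sigma$ satisfies Definition 2.1.
2. The projection of $z$ onto $\{\Omega_{F_\sigma}\le\varepsilon\}$ is $\varepsilon1_{S^*}/F_\sigma(S^*)$.
3. If a minimizer of $F_\sigma(S)-y(S)+\theta|S|$ passes level $j\ge1$, then $\sigma_j(y_{2j-1}-y_{2j}-t_{j-1})>0$.

*Proof.* See Appendix C. ∎

Part 3 says that a proximal call can see beyond level $j$ only if it has already guessed $\sigma_j$.

**Theorem 5.1 (Lower Bound).** Let $n$ be even. Suppose that a randomized algorithm makes $r$ rounds of at most $m$ calls each. Suppose also that, for every submodular norm on $\mathbf R^n$, it returns the projection with probability at least $1/2$. Then
$$r\ge\frac{n}{4(\lceil\log_2m\rceil+2)}-1 .$$
In particular, a sequential algorithm needs at least $n/8-1$ calls. The same bounds hold if the output need only be within $\varepsilon/(5n)=n^{-O(n)}$ of the projection.

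*Proof.* Choose $\sigma$ uniformly at random, and fix the algorithm's random bits. We simulate each call by a *guess* $\tau\in\{\pm1\}^k$. The answer to a guess is $\sigma_1,\dots,\sigma_j$, where $j$ is the first index with $\tau_j\ne\sigma_j$, or all of $\sigma$ if there is no such index.

By homogeneity and sign symmetry, we may assume that a call has $\lambda=1$ and $y\ge0$.

For a proximal call, define recursively
$$\tau_j=\operatorname{sign}\Big(y_{2j-1}-y_{2j}-1-\sum_{i<j}\tau_iq^{2i-1}\Big).$$
Suppose that $\sigma$ first differs from $\tau$ at $j$. By Part 3 of Proposition 5.1, no minimizer passes level $j$, for any $\theta$. The minimizers are then determined by the values of $F_\sigma$ on sets that fail level $j$, and hence by $\sigma_1,\dots,\sigma_j$. By Lemma 2.2, so is the proximal point.

For a value call, take $\tau_j=\operatorname{sign}(y_{2j-1}-y_{2j})$. If $\sigma_j\ne\tau_j$, no level set of $y$ passes level $j$. So the answer to the guess determines $\Omega_{F_\sigma}(y)$.

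Given the answers so far, the unrevealed bits of $\sigma$ are uniform. A round reveals more than $i$ new bits only if one of its guesses matches the next $i$ bits. The expected number of new bits is therefore at most
$$\sum_{i\ge0}\min\{1,m2^{-i}\}\le\lceil\log_2m\rceil+2 .$$

The nonzero entries of the projection are at least $\varepsilon/(2n)$. So a successful output yields $\sigma$ when we compare its coordinates within each pair. Treat the resulting string as one more guess. Success then implies that all $k$ bits are revealed in $r+1$ rounds. Markov's inequality gives $\frac12\le(r+1)(\lceil\log_2m\rceil+2)/k$. ∎

Taking $n$ of order $\log(1/\delta)/\log\log(1/\delta)$ shows that accuracy $\delta$ can require this many calls. On these norms, bisection is therefore optimal up to a factor $O(\log\log(1/\delta))$.

## 6 Conclusion

Exact projection onto a submodular norm ball costs $\Theta(n)$ proximal evaluations, and a root-finding method attains this bound. For ordered functions, the cost lies between $\Omega(n)$ and $O(n\log^2n)$; we have not closed that gap. The lower bound concerns algorithms that access the norm through calls, so it leaves room for faster methods for explicit norms, such as that of [5]. We have not implemented the algorithms, and the overhead of Algorithm 2 makes it mainly of theoretical interest.

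## Appendix

### A Proof of Lemma 4.2

Let $B$ be the unit ball of $\mathbf R^r$.

**Part 1.** The claim is affinely invariant. So we may assume that $\mathcal E=-e+D^{-1}B$ and $\mathcal E'=e+DB$, with $D$ positive diagonal. Then $|\mathcal E||\mathcal E'|=1$.

Suppose first that some $D_{ii}\le1/\sqrt2$. By convexity, $K$ contains $\frac12(D+D^{-1})B$. All semiaxes of this ellipsoid are at least 1, and one is at least $\sqrt{9/8}$.

Otherwise, $-e\notin\mathcal E'$ implies $\|e\|^2\ge1/8$. The support function $H$ of $K$ satisfies
$$H(v)+\langle e,v\rangle\ge\|D^{-1}v\|,\qquad H(v)-\langle e,v\rangle\ge\|Dv\|.$$
Adding these shows $H\ge0$. Multiplying them gives $H(v)^2\ge\|v\|^2+\langle e,v\rangle^2$. So $K$ contains $(I+ee^T)^{1/2}B$, whose size is at least $\sqrt{9/8}$.

**Part 2.** The polytope $K$ contains the cone over $\mathcal E'$ with the given point as apex. After a volume-preserving shear, this cone contains a right cylinder of height $t/r$ whose base is $\mathcal E'$ scaled by $1-1/r$. The cylinder contains an ellipsoid of size
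$$(1-1/r)^{r-1}\,\frac{t|\mathcal E'|}{2r}\ge\frac{t|\mathcal E'|}{5.5r}.$$

**Part 3.** Assume $\mathcal E=B$. For $y\in K$, apply Part 2 to the central section of $B$ orthogonal to $y$. This gives $\|y\|\le5.5r/0.99\le6r$. ∎

### B Proof of Lemma 4.3

Write $\ell_i(v)=\langle\nu_i,v\rangle+\beta_i$ and $\tau=\alpha/n^2$. For signs $\chi_i\in\{\pm1\}$, put
$$v=\tau\sum_i\chi_i\nu_i,\qquad\Psi=\|v\|^2+2\tau\sum_i\chi_i\beta_i .$$
We always have $\|v\|\le\alpha$. While some $|\ell_i(v)|<\tau/2$, flip $\chi_i$. This increases $\Psi$ by $4\tau(\tau-\chi_i\ell_i(v))\ge2\tau^2$.

Only indices with $|\beta_i|\le2\alpha$ are ever flipped, so $\Psi$ increases by at most $9\alpha^2$ in total. Hence there are at most $5n^4$ flips. ∎

### C Proof of Proposition 5.1

Write $F=F_\sigma$ and $\kappa_j=q^{2j}$. For $l\ge j\ge0$, we have $|t_l-t_j|\le2q\kappa_j$. Also $z(S)\le3n/2$. Consequently,
$$|F(S)-t_jz(S)|\le(3nq+2nq^2)\kappa_j\le\kappa_j/4\quad\text{if }S\text{ passes level }j.\tag{C.1}$$
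Here every set passes level 0.

**Part 1.** Taking $j=0$ in (C.1) shows that $F$ is strictly increasing, because $z_i\ge1$.

For submodularity, first use (5.1) for $\emptyset$ as well; (C.1) still holds. Lowering this one value from $\kappa_1$ to 0 afterwards preserves submodularity.

We show by downward induction on $j$ that $F$ is submodular on the sets that pass level $j$. The case $j=k$ is trivial. Assume the claim for $j$, and consider $D=F-t_jz$ on the sets that pass level $j-1$. It suffices to check diminishing returns for each pair of elements of $A_j\cup W_j$.

1. *Both elements lie in $W_j$.* For fixed $S\cap A_j$, the function $D$ is either modular or, by induction, submodular.
2. *One element lies in each set.* The marginal value of an element of $W_j$ is $\kappa_j$ if $S\cap A_j=\emptyset$, and $-\kappa_j$ if $S\supseteq A_j$. If $|S\cap A_j|=1$, it lies in $[-\kappa_j/2,\kappa_j/2]$, by (5.1) and (C.1). So it decreases as $S\cap A_j$ grows.
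3. *Both elements lie in $A_j$.* For fixed $S\cap W_j$, the two values with $|S\cap A_j|=1$ sum to at least $(2n-\frac14)\kappa_j$. The other two sum to $(2+|W_j|)\kappa_j\le n\kappa_j$.

**Part 2.** If $S\notin\{\emptyset,S^*\}$ first fails level $j$, then
$$F(S)-t_kz(S)\ge(1-3nq)\kappa_j\ge q^n/2=24\varepsilon .$$
Let $x=\varepsilon1_{S^*}/F(S^*)$ and $\beta=x(S^*)/z(S^*)$. Since $F(S^*)\ge k/2$, we have $\beta\le2\varepsilon/k$.

Put $s=t_k(z-x)/(1-\beta)\ge0$. Then $s(S^*)=F(S^*)$. For every other nonempty $S$, the bounds $t_k\le2$ and $z(S)\le3k$ give
$$s(S)\le(1+2\beta)t_kz(S)\le t_kz(S)+24\varepsilon\le F(S).$$
Hence $\langle s,y\rangle\le\Omega_F(y)$ for all $y$, while $\langle s,x\rangle=\Omega_F(x)=\varepsilon$. Thus $z-x$ is an outer normal to the ball at $x$, and $x$ is the projection.

**Part 3.** Let $S$ be the minimizer, and let $S'$ be obtained by exchanging the two elements of $A_j$. Then $|S'|=|S|$, $z(S)-z(S')=\sigma_j$, and $F(S')=t_jz(S')+2n\kappa_j$. By optimality and (C.1),
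$$\begin{aligned}0&\le F(S')-F(S)+y(S)-y(S')\\&\le\sigma_j(y_{2j-1}-y_{2j}-t_j)+3n\kappa_j\\&=\sigma_j(y_{2j-1}-y_{2j}-t_{j-1})-(1-3nq)\,q^{2j-1}.\end{aligned}$$
Since $3nq<1$, the claim follows. ∎
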